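# Minimax convergence rates for the binary classification of SDE paths without uniform ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the paths of a scalar diffusion whose $\beta$-Hölder drift depends on a binary label, using $N$ labelled and discretely observed trajectories. The drifts, the diffusion coefficient $\sigma$ and the class probabilities are unknown. For uniformly elliptic $\sigma$, Ella-Mintsa obtained the rate $N^{-\beta/(2\beta+1)}$ up to a factor $\exp(c\sqrt{\log N})$. We drop uniform ellipticity and determine the minimax excess risk as a function of $\sigma$. It is given by a quantization problem for the measure $dx/\sigma^2(x)$, and one classifier attains it without knowing $\sigma$. For high-frequency data, the upper and lower bounds agree up to constants for every positive Lipschitz $\sigma$ whose deep minima lie in a fixed interval. The classical rate holds, with no extra factor, for piecewise monotone $\sigma$ as soon as $\sigma$ is nondegenerate at the starting point and $1/\sigma$ is controlled in $L^{2/(2\beta+1)}$. This integrability condition is sharp.

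## 1 Introduction

Diffusion paths are a standard model for functional data in finance, population dynamics and physics. In many applications the noise is small compared with the drift, or nearly disappears in part of the state space. This paper determines how that affects supervised classification. The model is

$$dX_t=b_Y(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=0.\tag{1}$$

The label $Y\in\{0,1\}$ is independent of the Brownian motion $W$, and $p_i=\mathbb P(Y=i)\in(0,1)$. A path is recorded as $\bar X=(X_{k\Delta})_{0\le k\le n}$, with $\Delta=1/n$. From $N$ independent copies of $(\bar X,Y)$ we build a classifier $\widehat g$. Its excess risk is

$$\mathcal E(\widehat g)=\mathbb P(\widehat g(\bar X)\ne Y)-\mathbb P(g^*(X)\ne Y),$$

where $(X,Y)$ is a new pair and $g^*$ is the Bayes classifier based on the whole path.

**Related works.** Cadre [3] studied this classification problem by empirical risk minimization. Gadat, Gerchinovitz and Marteau [7] found minimax rates in the white noise model, and Denis et al. [4] analysed a nonparametric plug-in classifier for (1).

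The closest work is that of Ella-Mintsa [11]. For bounded $\beta$-Hölder drifts and unknown $\sigma$, Theorem 3.2 of [11] gives the upper bound $\exp(c\sqrt{\log N})N^{-\beta/(2\beta+1)}$. It requires $\sigma$ to be of class $C^2$, bounded above and below, and to satisfy a further integral condition. The extra factor is removed when $\sigma=1$ and the drifts have compact support. Unbounded drifts are covered when $\sigma=1$ and $b_1-b_0$ is bounded. Theorem 3.3 of [11] states a lower bound of order $N^{-\beta/(2\beta+1)}$ for plug-in rules.

Later papers obtain faster rates under margin conditions [5, 12], or treat Ornstein–Uhlenbeck paths [13] and neural network estimators [16]. The rates in [4, 11, 12, 16] are proved under uniform ellipticity. We know of no result that determines how the minimax risk depends on the function $\sigma$.

Several of our tools are classical. Our rate involves the quantization error of a measure, and the exponent $1/(2\beta+1)$ is that of Zador's theorem [10]. Partitions that equalize a set function come from Birman and Solomyak [1]. A related choice of bandwidth appears in regression with degenerate design [8]. Variance estimation from second differences is taken from [9], and the lower bound is a variant of Assouad's method [15].

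**Main contributions.**

1. We introduce a functional $r_N(\sigma)$ and prove that it is the minimax excess risk (Theorem 3.3). The constants do not depend on an ellipticity constant. The lower bound holds for each fixed $\sigma$ and for all classifiers.
2. We compute $r_N(\sigma)$ for small noise and for near-zeros of every order (Table 1). For piecewise monotone lower envelopes of $\sigma$, we give a necessary and sufficient condition for the rate $N^{-\beta/(2\beta+1)}$.
3. In the elliptic case, our classifier attains $N^{-\beta/(2\beta+1)}$ with no extra factor in all the settings of [11]. The unknown $\sigma$ need only be Lipschitz, and $\sigma$, $b_0$, $b_1$ and $b_1-b_0$ may all be unbounded.

**Outline of the paper.** Section 2 describes the setting and the classifier. Section 3 states the results and Section 4 concludes. Section 5 contains the proofs, apart from three lemmas proved in the appendix.

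| Diffusion coefficient | Range | Factor $J$ |
|---|---|---|
| $\sigma\ge\sigma_0>0$ | | $1$ |
| $\sigma\asymp\varepsilon$ | | $\varepsilon^{-1/(2\beta+1)}$ |
| $\sigma\asymp\varepsilon+\min(1,\lvert x-z\rvert^\alpha)$, $z\neq0$ | $\alpha<\beta+\frac12$ | $1$ |
| | $\alpha=\beta+\frac12$ | $\sqrt{\log(e/\varepsilon)}$ |
| | $\alpha>\beta+\frac12$ | $\varepsilon^{1/(2\alpha)-1/(2\beta+1)}$ |
| $\sigma\asymp\varepsilon+\min(1,\lvert x\rvert^\alpha)$ | $\alpha\le\beta$ | $1$ |
| | $\alpha>\beta$ | $\varepsilon^{-(1-\beta/\alpha)/(2\beta+1)}$ |

*Table 1. The minimax excess risk has order $\min\{1,JN^{-\beta/(2\beta+1)}\}$, uniformly in $N$ and $\varepsilon\in(0,1]$ (Corollary 3.5).*

## 2 Statistical setting

### 2.1 Notation and definitions

Fix $\beta\ge1$, $R,L,A>0$, $q\ge\beta$ and $0<\gamma\le1/(16\beta+8)$. Unless stated otherwise, the positive constants $c,C$ depend only on these numbers. We take $N\ge2$ and set

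$$\varphi_N=N^{-\beta/(2\beta+1)},\qquad X^*=\sup_{t\le1}|X_t|,\qquad \underline\sigma=\inf_{\mathbb R}\sigma,\qquad \overline\sigma=\max_{[-A,A]}\sigma .$$

The symbols $\mathbb P_i,\mathbb E_i$ denote conditioning on $Y=i$. Let $d$ be the largest integer strictly below $\beta$. The Hölder class $\Sigma(\beta,R)$ consists of the functions $f\in C^d(\mathbb R)$ with $|f^{(d)}(x)-f^{(d)}(y)|\le R|x-y|^{\beta-d}$.

### 2.2 Assumptions

**Assumption 2.1.** The drifts $b_0,b_1$ belong to $\Sigma(\beta,R)$. The functions $b_0,b_1,\sigma$ are $L$-Lipschitz, with $\sigma\ge0$, $\sigma(0)\le A$ and $|b_i(0)|\le2A$.

The bounds at the origin make explicit the size of the coefficients, on which the constants of [11] also depend.

**Assumption 2.2.** $\displaystyle\Theta:=\max_i\Big(\mathbb E_i\sup_{t\le1}\sigma(X_t)^{-4/\gamma}\Big)^{\gamma/4}<\infty.$

Clearly $\Theta\le1/\underline\sigma$, and $\Theta$ can also be finite when $\sigma$ has zeros. None of our constants depends on $\Theta$. It appears only in a term that vanishes with the time step.

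### 2.3 Bayes classifier

By Assumption 2.2, the paths of both classes stay in the component of $\{\sigma>0\}$ that contains $0$. Apply Girsanov's theorem up to the exit times of compact intervals exhausting this component. The two path laws are then equivalent, with log-likelihood ratio

$$\Lambda=\int_0^1\frac{b_1-b_0}{\sigma^2}(X_t)\Big(dX_t-\frac{b_0+b_1}2(X_t)\,dt\Big).$$

Hence $g^*=\mathbf 1\{\Lambda+\ell\ge0\}$, where $\ell=\log(p_1/p_0)$. For a set $S$ of paths, put

$$\mathcal E(g;S):=\mathbb P(g\ne Y,\,S)-\mathbb P(g^*\ne Y,\,S)=\mathbb E\big[\tanh(|\Lambda+\ell|/2)\,\mathbf 1_{\{g\ne g^*\}\cap S}\big].\tag{2}$$

### 2.4 The empirical classifier

Let $m=\lceil n^\gamma\rceil$, $t_k=k\Delta$ and $t^*=1-2m\Delta$. If $t^*\le0$, set $\widehat g=0$. Write $[x]$ for $x$ rounded towards zero on $\Delta\mathbb Z$, and define

$$\check X_t=[X_{t_k\wedge t^*}]\quad\text{for }t\in[t_k,t_{k+1}),\qquad \check X^*=\max_t|\check X_t|.$$

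The first $N_1=\min(\lfloor N/2\rfloor,n)$ paths form the *pilot sample*.

**Step 1: the diffusion coefficient.** A path *reaches* $x\in\Delta\mathbb Z$ if $x\in[\min\check X,\max\check X]$. In that case, let $T_x\le t^*$ be the first grid time at which $X\ge x$ (if $x\ge0$) or $X\le x$ (if $x<0$). Let $k(x)$ be the number of pilot paths that reach $x$, and let $H$ be the convex hull of $\{k\ge1\}$. With $\nabla X_t=X_{t+2\Delta}-2X_{t+\Delta}+X_t$, set

$$\widehat a(x)=\frac1{2\Delta\,m\,k(x)}\sum_{\text{pilot paths reaching }x}\ \sum_{l=0}^{m-1}\big(\nabla X_{T_x+2l\Delta}\big)^2.\tag{3}$$

Extend this to $H$ by $\widehat a(x)=\widehat a([x])$. Put $\widehat a=1$ outside $H$ and wherever (3) vanishes.

**Step 2: the knots.** For each $v\in2^{\mathbb Z}$, let $K_v=H\cap[-v,v]$. Among the finite subsets of $K_v$ that contain its endpoints, let $Z_v$ minimize

$$\frac{|Z|}N+\frac1v\int_{K_v}\frac{\operatorname{dist}(x,Z)^{2\beta}}{\widehat a(x)}\,dx.$$

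Partition $\mathbb R$ into cells according to the nearest point of $Z_v$. Let $\mathcal G_v$ be the set of classifiers

$$\mathbf 1\Big\{s+\sum_{k=0}^{n-1}\frac{f(\check X_{t_k})(X_{t_{k+1}}-X_{t_k})+h(\check X_{t_k})\Delta}{\widehat a(\check X_{t_k})}\ge0\Big\},\tag{4}$$

where $s\in\mathbb R$ and $f,h$ are polynomials of degree at most $2d$ on each cell.

**Step 3: risk minimization by strata.** Let $S_v=\{v/2<\check X^*\le v\}$. On $S_v$, the classifier $\widehat g$ is an element of $\mathcal G_v$ that makes the fewest errors on the non-pilot paths lying in $S_v$. On $\{\check X^*=0\}$ it equals $0$.

All minimizers are chosen measurably. The construction uses only $\beta$ and $\gamma$.

## 3 Minimax rates of the excess risk

### 3.1 Upper and lower bounds

For $v>0$, define

$$Q_N(\sigma,v)=\inf_{Z}\Big\{\frac{|Z|}N+\frac1v\int_{-v}^v\frac{\operatorname{dist}(x,Z)^{2\beta}}{\sigma^2(x)}\,dx\Big\},\qquad \rho_N(\sigma,v)=1\wedge Q_N(\sigma,v)^{1/2},$$

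where $Z$ ranges over the nonempty finite subsets of $\mathbb R$. A path moving at speed $v$ carries information about the drift with density $1/(v\sigma^2)$. The two terms of $Q_N$ represent the variance and the squared bias of a piecewise polynomial fit with knots $Z$. The worst case over speeds gives

$$r_N(\sigma)=\sup_{0<v\le A}\rho_N(\sigma,v),\qquad \bar r_N(\sigma)=\sup_{v>0}\frac{\rho_N(\sigma,v)}{\max(1,v/A)^{q}}.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for all $N\ge2$ and $n\ge1$,*

$$\mathbb E\,\mathcal E(\widehat g)\le C\big(\bar r_N(\sigma)+\zeta\big),\qquad\zeta:=n^{4\gamma}\big(\Delta^{1/2}+\Theta\Delta\big).$$

For $\sigma$ as in Assumption 2.1 with $\underline\sigma>0$, let

$$\mathfrak R_{N,n}(\sigma)=\inf_{\widetilde g}\sup_{b_0,b_1,p}\mathbb E\,\mathcal E(\widetilde g).$$

The supremum is over all drifts satisfying Assumption 2.1 and all class probabilities. The infimum is over all empirical classifiers, which may depend on $\sigma$.

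**Theorem 3.2.** *For every such $\sigma$, we have $\mathfrak R_{N,n}(\sigma)\ge c\,r_N(\sigma)$. The bound also holds when the paths are observed continuously.*

The two bounds match when the deep minima of $\sigma$ lie in $[-A,A]$, a region through which the admissible drifts can carry the path.

**Theorem 3.3.** *Let $\kappa>0$, and let $\sigma$ satisfy Assumption 2.1, $\underline\sigma>0$ and*

$$\inf_{|x|\ge A}\sigma(x)\ge\kappa\,\overline\sigma,\qquad n\ge\kappa\max(N,\underline\sigma^{-2}).\tag{5}$$

*Then, with $C$ depending also on $\kappa$,*

$$c\,r_N(\sigma)\le\mathfrak R_{N,n}(\sigma)\le\sup_{b_0,b_1,p}\mathbb E\,\mathcal E(\widehat g)\le C\,r_N(\sigma).$$

At the time step $\Delta=1/N$ used in [11], condition (5) allows $\underline\sigma$ to be as small as $N^{-1/2}$.

### 3.2 Explicit rates

**Proposition 3.4.**

*(i) Suppose that $\sigma\ge s\ge0$ on $[-v,v]$, and that this interval splits into $k$ intervals on each of which $s$ is monotone. Then*

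$$Q_N(\sigma,v)\le\frac{3k}N+3\varphi_N^2\int_{-v}^v\big(v\,s^2(x)\big)^{-1/(2\beta+1)}dx.$$

*(ii) Let $I_j\subset[-v,v]$ be disjoint open intervals, and let $e_j=|I_j|^{2\beta+1}/(v\sup_{I_j}\sigma^2)$. Then*

$$Q_N(\sigma,v)\ge c\sum_j\min\big(e_j,\ \varphi_N^2\,e_j^{1/(2\beta+1)}\big).$$

**Corollary 3.5.** *Let Assumption 2.1 hold. The constants below do not depend on $N$, $n$ or $\varepsilon$.*

*(a) Let $\sigma$ be as in Table 1, with $\alpha\ge1$ and $0<|z|<A$. Let $n\ge\kappa\max(N,\varepsilon^{-2})$, taking $\varepsilon=1$ in the first row. Then $\mathfrak R_{N,n}(\sigma)$ and the worst-case risk of $\widehat g$ both have order $\min(1,J\varphi_N)$.*

*(b) If $\sigma(x)\asymp|1+x|$, $b_i(-1)\ge0$ and $n\ge\kappa N$, then $\mathbb E\,\mathcal E(\widehat g)\le C\varphi_N$.*

Part (b) covers a price $1+X$ with Black–Scholes volatility, for which $\sigma$ is unbounded and has a zero. The next result identifies the condition that replaces uniform ellipticity.

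**Corollary 3.6.** *Let $s\ge0$ be $L$-Lipschitz, piecewise monotone on $[-A,A]$ and bounded away from zero outside it, with $0<s(0)<A$. Consider the supremum of $\mathfrak R_{N,n}(\sigma)$ over all $\sigma\ge s$ as in Theorem 3.2 and all $n\ge\max(N,\underline\sigma^{-2})$. It is $O(N^{-\beta/(2\beta+1)})$ if and only if*

$$\int_{-A}^As(x)^{-2/(2\beta+1)}\,dx<\infty.$$

*In that case $\widehat g$ attains this rate uniformly.*

### 3.3 Role of the time step

Some relation between $\Delta$ and $\sigma$ is needed, however large the sample is.

**Proposition 3.7.** *There is $c>0$ such that, if $\sigma\equiv\varepsilon\le c\Delta^\beta$, then $\mathfrak R_{N,n}(\sigma)\ge c$ for every $N$.*

For $\beta=1$, the term $\Theta\Delta$ in Theorem 3.1 therefore gives the correct threshold for consistency, up to the factor $n^{4\gamma}$.

## 4 Conclusion

The minimax excess risk depends on $\sigma$ through the quantization of $dx/\sigma^2(x)$. The rate of [11] is the special case in which this measure has a bounded density. A near-zero of $\sigma$ leaves the rate unchanged if its order is below $\beta+1/2$. At the starting point, the order must be at most $\beta$.

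Our classifier minimizes an empirical $0$–$1$ loss. We make no claim about its computational cost, or about the spline plug-in rule of [11]. We have not determined the exact dependence on $\Delta$, and we do not treat paths that cross an exact zero of $\sigma$.

## 5 Proofs

Write $\mathbb P^x,\mathbb E^x$ for a diffusion with $L$-Lipschitz coefficients $b$ and $\sigma\ge0$, started at $x$. The Burkholder–Davis–Gundy and Gronwall inequalities give, for $p\ge2$ and $h\le1$,

$$\Big(\mathbb E^x\sup_{t\le h}|X_t-x|^p\Big)^{1/p}\le C_p\big(\sigma(x)\sqrt h+|b(x)|\,h\big).\tag{6}$$

### 5.1 Proof of Proposition 3.4

(i) Put $g=(vs^2)^{-1/(2\beta+1)}$, which we may assume integrable, and $\lambda=N^{-1/(2\beta+1)}$. Cut the $k$ intervals into $D\le k+\lambda^{-1}\int g$ pieces $I$ with $\int_Ig\le\lambda$. Let $Z$ be the set of their endpoints. If $z$ is the endpoint of $I$ towards which $g$ increases, then $|x-z|g(x)\le\lambda$ on $I$. Hence

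$$\int_I\operatorname{dist}(x,Z)^{2\beta}g^{2\beta+1}\,dx\le\lambda^{2\beta+1}=1/N,$$

and $Q_N\le(2D+1)/N\le 3D/N$.

(ii) Suppose that $I_j$ contains $D$ points of $Z$, which cut it into $D+1$ gaps. By convexity, $I_j$ contributes at least $D/N+c\,e_j(D+1)^{-2\beta}$ to the criterion. This equals $c\,e_j$ if $D=0$, and is at least $c\,\varphi_N^2e_j^{1/(2\beta+1)}$ otherwise. ∎

Since $\overline\sigma\le(1+L)A$, part (ii) with the single interval $(-A,A)$ gives

$$Q_N(\sigma,A)\ge c\,\overline\sigma^{-2/(2\beta+1)}\varphi_N^2\ge c\,\varphi_N^2.\tag{7}$$

### 5.2 Proof of Theorem 3.1

We use three lemmas, proved in the appendix. The first replaces the Gaussian bounds on the transition density, whose constants degenerate with $\sigma$.

**Lemma 5.1.** *Let $w=|b|+\sigma$. For every $y$ and every Borel $f\ge0$ that vanishes on $\{\sigma=0\}$,*

$$\mathbb E^y\int_0^1f(X_t)\,dt\le C\int_{\{\sigma>0\}}\frac{f(x)}{\max(w(x),w(y))}\,dx.$$

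The second controls a perturbed likelihood ratio, however large $(b_1-b_0)/\sigma$ is.

**Lemma 5.2.** *Let $\xi,u_0,u_1$ be progressively measurable functionals of $X$ with bounded paths. Put $B_i=b_i(X)+\sigma(X)u_i$ and*

$$\widetilde\Lambda=\int_0^1\frac{\xi\,(B_1-B_0)}{\sigma^2(X)}\Big(dX-\frac{B_0+B_1}2\,dt\Big),\qquad \eta=1\wedge\Big\{\sup_t|\xi_t-1|+\Big(\int_0^1(u_0^2+u_1^2)\,dt\Big)^{1/2}\Big\}.$$

*Then $\widetilde g=\mathbf 1\{\widetilde\Lambda+\ell\ge0\}$ satisfies, for every set $S$ of paths,*

$$\mathcal E(\widetilde g;S)\le C\sum_i\mathbb P_i(S)^{1/4}\big(p_i\,\mathbb E_i\eta^2\big)^{1/2}.$$

**Lemma 5.3.** *There is $c_0>0$ such that the following holds when $\zeta\le c_0$.*

*(a) With $\mathbb P_i$-probability at least $1-Cn^{-4}$,*

$$|X_t-\check X_t|\le3\zeta\,\sigma(X_t)\quad\text{for all }t<1.\tag{8}$$

*(b) On an event $\Omega$ that depends on the pilot sample and has probability at least $1-C/n$, every $x\in H$ satisfies*

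$$\frac12\le\frac{\sigma^2(x)}{\widehat a(x)}\le2,\qquad\Big|\frac{\sigma^2(x)}{\widehat a(x)}-1\Big|\le C\big(\zeta+k([x])^{-1/2}\big).$$

*Proof of Theorem 3.1.* We may assume that $\zeta$ is below a small constant, since otherwise the bound is trivial. Then $n$ is large and $t^*>0$. The complement of $\Omega$ contributes at most $C/n\le C\zeta$.

In Steps 1–4 we fix a pilot sample in $\Omega$ and work conditionally on it. For the new path, set

$$k_*=\min_tk(\check X_t),\qquad \vartheta^2=\mathbb E\big[(k_*\vee1)^{-1}\big].$$

Also set $w_i=|b_i(0)|+\sigma(0)\le3A$.

**Step 1: the knots.** Let $Z$ be finite and nonempty. The union of $Z\cap K_v$ and the endpoints of $K_v$ has at most $3|Z|$ elements. It is at least as close as $Z$ to every point of $K_v$. Lemma 5.3(b) therefore gives

$$\frac{|Z_v|}N+\frac1v\int_{K_v}\frac{\operatorname{dist}(x,Z_v)^{2\beta}}{\sigma^2(x)}\,dx\le12\,Q_N(\sigma,v).\tag{9}$$

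**Step 2: the estimation error.** The sets $\{F\ge0\}$, with $F$ in a vector space of dimension $V$, have VC dimension at most $V$ [6, Theorem 13.9]. Over such a class, an empirical risk minimizer based on $k$ observations has expected risk within $C\sqrt{V/k}$ of the best in the class [2, Section 3].

The scores in (4) form a space of dimension at most $(4d+2)|Z_v|+1$. The number $N_v$ of non-pilot paths in $S_v$ is binomial, so $\mathbb E(N_v\vee1)^{-1}\le C/(N\,\mathbb P(S_v))$. Conditioning on $N_v$ gives

$$\mathbb E\,\mathcal E(\widehat g;S_v)\le\inf_{g\in\mathcal G_v}\mathcal E(g;S_v)+C\big(\mathbb P(S_v)\,|Z_v|/N\big)^{1/2}.\tag{10}$$

**Step 3: the approximation error.** On each cell, let $\widetilde b_i$ be the Taylor polynomial of $b_i$ of degree $d$ at the knot of that cell. Then $|\widetilde b_i-b_i|\le R\operatorname{dist}(\cdot,Z_v)^\beta$. Apply Lemma 5.2 with

$$\xi_t=\frac{\sigma^2(X_t)}{\widehat a(\check X_t)},\qquad u_{i,t}=\mathbf 1_{K_v}(\check X_t)\,\frac{\widetilde b_i(\check X_t)-b_i(X_t)}{\sigma(X_t)}.$$

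On $S_v\cap\{k_*\ge1\}$ the process $\check X$ stays in $K_v$. There $\widetilde g$ coincides with the classifier (4) given by $s=\ell$, $f=\widetilde b_1-\widetilde b_0$ and $h=(\widetilde b_0^2-\widetilde b_1^2)/2$.

The endpoints of $K_v$ are knots. So, whenever $\check X_t\in K_v$,

$$\operatorname{dist}(\check X_t,Z_v)\le\mathbf 1_{K_v}(X_t)\operatorname{dist}(X_t,Z_v)+|X_t-\check X_t|.$$

If (8) holds and $k_*\ge1$, it follows that

$$|u_{i,t}|\le C\,\mathbf 1_{K_v}(X_t)\frac{\operatorname{dist}(X_t,Z_v)^\beta}{\sigma(X_t)}+C\zeta(1+X^*)^{\beta-1},\qquad|\xi_t-1|\le C(\zeta+k_*^{-1/2}).$$

Otherwise we use $\eta\le1$. Lemma 5.1, (6) and (9) now give

$$p_i\,\mathbb E_i\eta^2\le C\Big(\frac v{w_i}Q_N(\sigma,v)+\zeta^2+\vartheta^2\Big).$$

Combining this with (9) and (10), we obtain

$$\mathbb E\,\mathcal E(\widehat g;S_v)\le\mathbb P(S_v,\,k_*=0)+C\sum_i\mathbb P_i(S_v)^{1/4}\Big\{\Big(1+\frac v{w_i}\Big)^{1/2}\rho_N(\sigma,v)+\zeta+\vartheta\Big\}.\tag{11}$$

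When $Q_N(\sigma,v)>1$, inequality (11) follows instead from $\mathcal E(\widehat g;S_v)\le\mathbb P(S_v)$.

**Step 4: summation over the strata.** Let $v\ge\zeta\sigma(0)$ be any real number. Then $v\ge\Delta$, because $\Theta\ge1/\sigma(0)$. If (8) holds and $\check X^*\le v$, then $X^*\le v+3\zeta(\sigma(0)+LX^*)$, so $X^*\le8v$. By Lemma 5.1,

$$\mathbb P_i(\check X^*\le v)\le\mathbb E_i\int_0^1\mathbf 1\{|X_t|\le8v,\ \sigma(X_t)>0\}\,dt+Cn^{-4}\le Cv/w_i.$$

In particular, the paths with $\check X^*\le\zeta\sigma(0)$ contribute at most $C\zeta$ to the risk.

By (6), we also have $\mathbb P_i(S_v)\le\mathbb P_i(X^*>v/2)\le C_p(w_i/v)^p$ for every $p\ge2$. Hence

$$\sum_{v\in2^{\mathbb Z},\ v\ge\zeta\sigma(0)}\mathbb P_i(S_v)^{1/4}(1+v/w_i)^{q+1/2}\le C.$$

Since $\rho_N(\sigma,v)\le C(1+v/w_i)^q\,\bar r_N(\sigma)$ and $\mathbb P(k_*=0)\le\vartheta$, summing (11) bounds the conditional risk by $C(\bar r_N(\sigma)+\zeta+\vartheta)$.

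**Step 5: averaging over the pilot sample.** We have $k_*=\min\{k(\max\check X),k(\min\check X)\}$. Here $k(\max\check X)$ counts the pilot paths whose rounded maximum is at least that of the new path, and similarly for the minimum. By exchangeability, $\mathbb P(k_*\le l)\le2(l+1)/(N_1+1)$. Thus

$$\mathbb E\vartheta^2=\sum_{l\ge1}\frac{\mathbb P(k_*\le l)}{l(l+1)}\le C\,\frac{\log(1+N_1)}{N_1}\le C(\varphi_N^2+\zeta^2).$$

Finally, $\varphi_N\le C\bar r_N(\sigma)$ by (7). ∎

### 5.3 Proof of Theorem 3.2

**Step 1: the speed.** If $v\le A$ and $v\le\sigma(0)/(2L)$, then $\sigma\ge Lv$ on $[-v,v]$. Proposition 3.4(i) and (7) give $\rho_N(\sigma,v)\le C\varphi_N\le C\rho_N(\sigma,A)$. If $\sigma(0)/(2L)<v<\sigma(0)$, then $Q_N(\sigma,v)\le2L\,Q_N(\sigma,\sigma(0))$. So it suffices to prove the lower bound $c\,\rho_N(\sigma,v)$ for $\sigma(0)\le v\le A$.

**Step 2: the partition.** For $I=[l,r]$, let

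$$e(I)=\frac1v\int_I\frac{\operatorname{dist}(x,\{l,r\})^{2\beta}}{\sigma^2(x)}\,dx.$$

This is continuous and increasing in $r$. Since $\overline\sigma\le(1+L)A$, we can choose a constant $c_1\in(0,1]$ such that $e([0,A])>c_1$ when $v=A$.

Cut $[0,v]$ into $D_+$ consecutive intervals, all with $e(I)=c_1/N$ except the last, for which $e(I)\le c_1/N$. Cut $[-v,0]$ in the same way into $D_-$ intervals. By reflection we may assume that $D_+\ge D_-$. Taking all endpoints as knots gives $Q_N(\sigma,v)\le5D_+/N$.

We shall prove that

$$\mathfrak R_{N,n}(\sigma)\ge c\sqrt{D/N},\qquad D=\min(D_+-1,N).\tag{12}$$

If $D_+\ge2$, this is the required bound. If $D_+=1$, then $\rho_N^2\le5/N$, and we use (12) at $v=A$, where $D\ge1$.

**Step 3: the models.** For the first $D$ intervals $I_j=[l_j,r_j]$ of $[0,v]$, set

$$\psi_j(x)=|I_j|^{-\beta}\big((x-l_j)(r_j-x)\big)^\beta\,\mathbf 1_{I_j}(x).$$

On $I_j$, this function lies between $2^{-\beta}$ and $1$ times $\operatorname{dist}(x,\{l_j,r_j\})^\beta$. Hence $v^{-1}\int\psi_j^2/\sigma^2\asymp1/N$.

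For $\omega\in\{-1,1\}^D$ and $\delta\in(0,1)$, take $p_0=p_1=1/2$ and

$$b_1=2v+\delta\sum_j\omega_j\psi_j,\qquad b_0=2v-\delta\sum_j\omega_j\psi_j.$$

The derivatives of $\psi_j$ up to order $d$ vanish at the endpoints of $I_j$. By scaling, the signed sum has Hölder constant at most $C$ and Lipschitz constant at most $CA^{\beta-1}$. So Assumption 2.1 holds for small $\delta$. The constants below do not depend on $\delta$.

Let $P,E$ refer to the diffusion with constant drift $2v$, started at $0$. Put

$$M_j=\delta\int_0^1\frac{\psi_j}\sigma(X_t)\,dW_t,\qquad M_\omega=\sum_j\omega_jM_j,\qquad f=\delta^2\sum_j\frac{\psi_j^2}{\sigma^2},\qquad V=\int_0^1f(X_t)\,dt.$$

The two classes have densities $e^{\pm M_\omega-V/2}$ with respect to $P$. Let $\tau^2=\delta^2D/N\le\delta^2$, so that $v^{-1}\int f\asymp\tau^2$.

**Step 4: the size of the signal.** The $M_j$ are orthogonal. Lemma 5.1 gives $EM_j^2\le C\delta^2/N$ and $\sup_y\mathbb E^yV\le C\tau^2$. By the Markov property, $EV^2\le2(\sup_y\mathbb E^yV)^2\le C\tau^4$. Hence $EM_\omega^4\le C\tau^4$.

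For a lower bound on $EV$, let $u=0$ on $(-\infty,0]$ and

$$u(y)=\int_0^y\int_0^z\frac{2f(x)}{\sigma^2(x)}\exp\Big(-\int_x^z\frac{4v}{\sigma^2}\Big)\,dx\,dz,\qquad y\ge0.$$

This function is nondecreasing and $C^2$, has a bounded derivative, and solves $\frac12\sigma^2u''+2vu'=f$. Itô's formula gives

$$EV=Eu(X_1)\ge u(3v/2)\,P(X_1\ge3v/2).$$

Since $EX_1=2v$ and $EX_1^2\le Cv^2$ by (6), the last probability is at least $c$.

For $x\in[0,v]$ we have $\sigma(x)\le(1+L)v$. For a small constant $c_2$, the interval $[x,x+c_2\sigma^2(x)/v]$ therefore lies in $[0,3v/2]$, and $\sigma\ge\sigma(x)/2$ on it. For $z$ in this interval the exponential is at least $e^{-16c_2}$. Hence $u(3v/2)\ge cv^{-1}\int f$, and $EM_\omega^2=EV\ge c\tau^2$. Hölder's inequality yields

$$E|M_\omega|\ge(EM_\omega^2)^{3/2}(EM_\omega^4)^{-1/2}\ge c\tau.$$

**Step 5: averaging over the signs.** In model $\omega$, the Bayes classifier is $g_\omega=\mathbf 1\{M_\omega\ge0\}$. Any classifier $g$ satisfies

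$$\begin{aligned}\mathcal E(g)&=E\big[e^{-V/2}|\sinh M_\omega|\,\mathbf 1_{g\ne g_\omega}\big]\ge E\big[|M_\omega|\mathbf 1_{g\ne g_\omega}\big]-\tfrac12E\big[|M_\omega|V\big]\\&\ge\tfrac12E|M_\omega|-\tfrac12\sum_j\omega_jy_j-C\tau^3,\end{aligned}\tag{13}$$

where $y_j=E[(2g-1)M_j]$. Bessel's inequality gives $\sum_jy_j^2\le C\delta^2/N$.

Now let $g$ depend on the sample. Write $\mathbf P_\omega,\mathbf E_\omega$ for the law of the continuously observed sample, and $\omega^j$ for $\omega$ with its $j$th sign reversed. By Girsanov's theorem and Lemma 5.1, the Kullback–Leibler divergence between $\mathbf P_\omega$ and $\mathbf P_{\omega^j}$ is at most

$$CN\delta^2v^{-1}\int\psi_j^2/\sigma^2\le C\delta^2 .$$

It dominates the squared Hellinger distance, so the Cauchy–Schwarz inequality gives

$$|\mathbf E_\omega y_j-\mathbf E_{\omega^j}y_j|\le C\delta\big(\mathbf E_\omega y_j^2+\mathbf E_{\omega^j}y_j^2\big)^{1/2}.$$

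Pairing $\omega$ with $\omega^j$, we get

$$2^{-D}\sum_\omega\sum_j\omega_j\mathbf E_\omega y_j\le C\delta\sqrt D\Big(2^{-D}\sum_\omega\mathbf E_\omega\sum_jy_j^2\Big)^{1/2}\le C\delta\tau.$$

By (13), the average risk is at least $\tau(c-C\delta-C\delta^2)$. Choosing $\delta$ to be a small constant proves (12). ∎

### 5.4 Proofs of Theorem 3.3 and its corollaries

*Proof of Theorem 3.3.* Since $4\gamma\le1/(4\beta+2)$, (5) and (7) give

$$\zeta\le\Delta^{\beta/(2\beta+1)}\big(1+\sqrt\Delta/\underline\sigma\big)\le C\varphi_N\le Cr_N(\sigma).$$

Let $v>A$ and $D=\lceil(N/\overline\sigma^2)^{1/(2\beta+1)}\rceil$. To any set of knots for $[-A,A]$, add $D$ equally spaced points in each of $[A,v]$ and $[-v,-A]$. By (5) and (7),

$$Q_N(\sigma,v)\le Q_N(\sigma,A)+\frac{2D}N+\frac{C}{\overline\sigma^2}\Big(\frac vD\Big)^{2\beta}\le C(v/A)^{2\beta}Q_N(\sigma,A).$$

As $q\ge\beta$, we get $\bar r_N(\sigma)\le Cr_N(\sigma)$. Theorems 3.1 and 3.2 complete the proof. ∎

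*Proof of Corollary 3.5.* (a) Condition (5) holds in every row, possibly with a smaller $\kappa$. By Proposition 3.4(i), the upper bound follows once we show that

$$\sup_{v\le A}\int_{-v}^v(v\sigma^2)^{-1/(2\beta+1)}\,dx\le CJ^2.$$

This is immediate in the first two rows.

For a minimum at $z\ne0$, the values $v\le|z|/2$ give at most a constant. The other values give at most $C+C\int_0^1(\varepsilon+x^\alpha)^{-2/(2\beta+1)}dx$, which has order $J^2$.

For a minimum at $0$ with $\alpha\le\beta$, the integral is at most $Cv^{2(\beta-\alpha)/(2\beta+1)}\le C$. With $\alpha>\beta$, it is at most

$$C\int_0^\infty\big(x(\varepsilon+x^\alpha)^2\big)^{-1/(2\beta+1)}dx=CJ^2.$$

For the lower bound, (7) covers the rows with $J=1$ and the second row. In the other rows we use Proposition 3.4(ii), with $a=A-|z|$ and the following choices.

- If $z\ne0$ and $\alpha=\beta+\frac12$, take $v=A$ and the intervals $z+a(2^{-j-1},2^{-j})$ with $j\ge0$ and $2^{-j\alpha}\ge\varepsilon$.
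- If $z\ne0$ and $\alpha>\beta+\frac12$, take $v=A$ and the interval $(z,z+a\varepsilon^{1/\alpha})$.
- If the minimum is at $0$ and $\alpha>\beta$, take $v=A\varepsilon^{1/\alpha}$ and the interval $(0,v)$.

In each case $e_j\ge c$ and $\sum_je_j^{1/(2\beta+1)}\ge cJ^2$.

(b) For $x>-1$ we have $b_i(x)\ge-L(1+x)$. The generator applied to $(1+x)^{-p}$ is therefore at most $C_p(1+x)^{-p}$. Optional stopping gives $\mathbb P_i(\inf_t(1+X_t)\le u)\le C_pu^p$ for every $p>0$, so $\Theta\le C$. Proposition 3.4(i) gives $Q_N(\sigma,v)\le C(1+v)\varphi_N^2$. Theorem 3.1 now applies. ∎

*Proof of Corollary 3.6.* Condition (5) holds with $\kappa$ depending only on $s$, $L$ and $A$. Suppose that the integral is finite. Since $s$ is bounded below near $0$, Proposition 3.4(i) gives $r_N(\sigma)\le C\varphi_N$ for all $\sigma\ge s$.

Conversely, fix a small $\varepsilon>0$ and apply Proposition 3.4(ii) to $s+\varepsilon$, with finer and finer partitions of $[-A,A]$. This gives

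$$\liminf_{N\to\infty}\frac{r_N(s+\varepsilon)^2}{\varphi_N^2}\ge c\int_{-A}^A(s+\varepsilon)^{-2/(2\beta+1)}\,dx.$$

If the integral in the statement diverges, the right side tends to infinity as $\varepsilon\to0$. Theorem 3.3 gives both implications. ∎

### 5.5 Proof of Proposition 3.7

Let $\varepsilon\le c'\Delta^\beta$ and $\delta\in(0,1)$. Take $p_0=p_1=1/2$, $b_0=A$ and $b_1(x)=A+\delta\varepsilon\sin(2\pi x/(A\Delta))$. Assumption 2.1 holds when $c'$ is small. Under $\mathbb P_0$ we have $X_t=At+\varepsilon W_t$. Put

$$M=\delta\sum_{k=0}^{n-1}\int_{t_k}^{t_{k+1}}\sin\Big(\frac{2\pi t}\Delta+\frac{2\pi\varepsilon W_{t_k}}{A\Delta}\Big)dW_t.$$

On each step the integrand covers one full period. So $M$ is $\mathcal N(0,\delta^2/2)$ and $\mathbb E_0[M\mid\bar X]=0$.

The variable $e^\Lambda$ is the stochastic exponential of $\int\delta\sin(2\pi X_t/(A\Delta))\,dW_t$ at time $1$. Itô's isometry therefore gives

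$$\mathbb E_0|e^\Lambda-1-M|\le C(\delta^2+\delta\varepsilon\Delta^{-1/2})\le C\delta(\delta+c').$$

Every classifier based on $\bar X$ has excess risk at least

$$\tfrac14\Big(\mathbb E_0|e^\Lambda-1|-\mathbb E_0\big|\mathbb E_0[e^\Lambda-1\mid\bar X]\big|\Big)\ge\tfrac14\mathbb E_0|M|-C\delta(\delta+c').$$

This is a positive constant once $\delta$ and $c'$ are small. ∎

## References

1. M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73 (1967).
2. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).
3. B. Cadre. Supervised classification of diffusion paths. *Math. Methods Statist.* 22 (2013).
4. C. Denis, C. Dion-Blanc, E. Ella-Mintsa and V. C. Tran. Nonparametric plug-in classifier for multiclass classification of S.D.E. paths. *Scand. J. Stat.* 51 (2024).
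5. C. Denis and E. Ella-Mintsa. Empirical risk minimization algorithm for multiclass classification of S.D.E. paths. arXiv:2503.14045.
6. L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
7. S. Gadat, S. Gerchinovitz and C. Marteau. Optimal functional supervised classification with separation condition. *Bernoulli* 26 (2020).
8. S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* 14 (2005).
9. T. Gasser, L. Sroka and C. Jennen-Steinmetz. Residual variance and residual pattern in nonlinear regression. *Biometrika* 73 (1986).
10. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
11. E. M. Ella-Mintsa. Minimax convergence rates of a binary classification procedure for time-homogeneous SDE paths. arXiv:2501.15926.
12. E. M. Ella-Mintsa. Minimax convergence rates of a binary plug-in type classification procedure for time-homogeneous SDE paths under low-noise conditions. arXiv:2603.00827.
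13. S. Meng and M. Reiß. Fast rates for the classification of Ornstein–Uhlenbeck paths. arXiv:2610.39726.
14. D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
15. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
16. Y. Zhao, J. Fan and Y. Liu. Plug-in classification of drift functions in diffusion processes using neural networks. arXiv:2602.02791.

## Appendix

**Proof of Lemma 5.1.** Let $\mathcal L^x$ be the semimartingale local time at $x$ up to time $1$. By the occupation formula [14, Chapter VI], the left side equals $\int f(x)\sigma^{-2}(x)\,\mathbb E^y\mathcal L^x\,dx$. The strong Markov property gives

$$\mathbb E^y\mathcal L^x\le\mathbb P^y(X\text{ hits }x\text{ by time }1)\;\mathbb E^x\mathcal L^x.$$

Fix $x$ with $\sigma(x)>0$. It suffices to bound the second factor by $C\sigma^2(x)/w(x)$ and the first by $Cw(x)/w(y)$.

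*The local time.* Tanaka's formula and (6) give $\mathbb E^x\mathcal L^x\le Cw(x)$. This is enough when $|b(x)|\le\sigma(x)$.

If $b(x)>\sigma(x)$, let $\lambda=b(x)/\sigma^2(x)$. The Itô–Tanaka formula for $z\mapsto\lambda^{-1}(1-e^{-\lambda(z-x)_+})$ gives

$$\tfrac12\mathbb E^x\mathcal L^x\le\frac1\lambda+\mathbb E^x\int_0^1\mathbf 1_{X_t>x}\,e^{-\lambda(X_t-x)}\Big(\frac\lambda2\sigma^2-b\Big)(X_t)\,dt.$$

For $h>0$, the Lipschitz bounds give $(\frac\lambda2\sigma^2-b)(x+h)\le\lambda L^2h^2+Lh$. The integrand is thus at most $C/\lambda$, and $\mathbb E^x\mathcal L^x\le C\sigma^2(x)/b(x)$. The case $b(x)<-\sigma(x)$ follows by reflection.

*The hitting probability.* Let $g(z)=(w(x)^2+(z-x)^2)^{-1/2}$. Then $|g'|\le g^2$, $|g''|\le2g^3$ and $w\le C/g$. Hence $bg'+\frac12\sigma^2g''\le Cg$, and $e^{-Ct}g(X_t)$ is a supermartingale. Optional stopping bounds the hitting probability by $Cg(y)/g(x)\le Cw(x)/w(y)$. ∎

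**Proof of Lemma 5.2.** Exchanging the labels changes the signs of $\Lambda$, $\widetilde\Lambda$ and $\ell$. So it suffices to bound the contribution of class $0$ to (2). Put

$$\theta=\frac{b_1-b_0}\sigma(X),\qquad\widetilde\theta=\theta+u_1-u_0,\qquad I_t=\int_0^t\theta_s^2\,ds.$$

Under $\mathbb P_0$ we have $\Lambda=\int_0^1\theta\,dW-I_1/2$ and

$$\widetilde\Lambda-\Lambda=\int_0^1(\xi\widetilde\theta-\theta)\,dW-\int_0^1\Big[\xi\widetilde\theta\Big(u_0+\frac{\widetilde\theta}2\Big)-\frac{\theta^2}2\Big]dt.$$

On $\{\eta<1\}$, the second integral is bounded in absolute value by $C(\eta I_1+\eta\sqrt{I_1}+\eta^2)\le C\eta(1+I_1)$.

For the first integral, define

$$D_t=\int_0^t\frac{\xi_s\widetilde\theta_s-\theta_s}{1+I_s}\,dW_s,\qquad D^*=\sup_{t\le1}|D_t|.$$

Integration by parts bounds the first integral in absolute value by $2(1+I_1)D^*$. On $\{\eta<1\}$ we have $|\xi\widetilde\theta-\theta|\le\eta|\theta|+2|u_1-u_0|$. Since $\int_0^1(1+I_s)^{-2}\,dI_s\le1$, it follows that $1\wedge\langle D\rangle_1\le C\eta^2$ everywhere. Stopping when $\langle D\rangle$ reaches $1$ and using Doob's inequality gives $\mathbb E_0(1\wedge D^{*2})\le C\,\mathbb E_0\eta^2$.

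For a large constant $C_1$, the variable $\eta'=1\wedge C_1(\eta+D^*)$ therefore satisfies

$$\mathbb E_0\eta'^2\le C\,\mathbb E_0\eta^2,\qquad|\widetilde\Lambda-\Lambda|\le\eta'(1+I_1)\ \text{ on }\{\eta'<1\}.$$

Let $G=\sup_t(\int_0^t\theta\,dW-I_t/4)\ge0$. The exponential supermartingale inequality gives $\mathbb P_0(G>x)\le e^{-x/2}$. Also $\Lambda\le G-I_1/4$.

Suppose that $\widetilde g\ne g^*$ and $\eta'\le1/8$. Then $|\Lambda+\ell|\le\eta'(1+I_1)$, so

$$I_1/4\le G+\ell+(1+I_1)/8,\qquad\text{that is,}\qquad I_1\le8(G+\ell)+1.$$

Since $\ell\le\log(1/p_0)$, we conclude that

$$(1\wedge|\Lambda+\ell|)\,\mathbf 1_{\widetilde g\ne g^*}\le8\eta'\big(1+G+\log(1/p_0)\big).$$

This inequality is trivial when $\eta'>1/8$. Multiply it by $p_0\mathbf 1_S$ and apply Hölder's inequality with exponents $4,2,4$. The bound $p_0(1+\log(1/p_0))\le C\sqrt{p_0}$ finishes the proof. ∎

**Proof of Lemma 5.3.** Let $s_n=n^{-\gamma}/\Theta$, so that $\Delta\le\zeta s_n$. Call a path *regular* if $\inf_t\sigma(X_t)\ge s_n$ and, at every grid time $t$,

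$$\sup_{t\le u\le(t+2m\Delta)\wedge1}|X_u-X_t|\le\zeta\sigma(X_t),\qquad|\nabla X_t-\sigma(X_t)\nabla W_t|\le\zeta\sigma(X_t)\sqrt\Delta.\tag{14}$$

The second inequality is required only for $t\le1-2\Delta$.

By Markov's inequality and (6), the events $\{\inf_t\sigma(X_t)<s_n\}$ and $\{X^*>n^\gamma\}$ have $\mathbb P_i$-probability at most $Cn^{-4}$.

Suppose that $X_t=x$, with $\sigma(x)\ge s_n$ and $|x|\le n^\gamma$. Then $|b_i(x)|\le Cn^{2\gamma}\Theta\sigma(x)$. By (6), the first left side in (14) has conditional $L^p$ norm at most $C_pn^{-\gamma}\zeta\sigma(x)$. Moreover,

$$\nabla X_t-\sigma(x)\nabla W_t=\Big(\int_{t+\Delta}^{t+2\Delta}-\int_t^{t+\Delta}\Big)\big[(b_i(X_u)-b_i(x))\,du+(\sigma(X_u)-\sigma(x))\,dW_u\big].$$

So the second left side has conditional $L^p$ norm at most $C_pn^{-\gamma}\zeta\sigma(x)\sqrt\Delta$. Taking $p=5/\gamma$ and summing over grid times shows that a path is regular with $\mathbb P_i$-probability at least $1-Cn^{-4}$.

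(a) On a regular path, let $t\in[t_k,t_{k+1})$ and $y=X_{t_k\wedge t^*}$. Both $|X_t-y|$ and $|y-[y]|$ are at most $\zeta\sigma(y)$. Also $\sigma(X_t)\ge(1-L\zeta)\sigma(y)$. This gives (8) when $c_0$ is small.

(b) Since $N_1\le n$, all pilot paths are regular with probability at least $1-Cn^{-3}$. Work on this event. Suppose that a pilot path reaches $x\in\Delta\mathbb Z$. Either $x=0=X_{T_x}$, or $x$ lies between $X_{T_x-\Delta}$ and $X_{T_x}$. By (14) and the Lipschitz property,

$$\sigma(X_{T_x+2l\Delta})/\sigma(x)=1+O(\zeta)\quad(0\le l<m),\qquad\sigma(x)\ge s_n/2.$$

In particular, $\sigma(y)/\sigma(x)=1+O(\zeta)$ whenever $[y]=x$. Let $\chi^2(x)$ be the right side of (3) with $\nabla W$ in place of $\nabla X$. The triangle inequality in Euclidean norm gives

$$\big|\widehat a(x)^{1/2}/\sigma(x)-\chi(x)\big|\le C\zeta\,(1+\chi(x)).\tag{15}$$

We control $\chi$ without conditioning on regularity. Each $T_x$ is a stopping time, and the second differences in (3) use disjoint increments after it. Given $k(x)=k\ge1$, the variable $mk\chi^2(x)$ is therefore chi-square with $mk$ degrees of freedom. The standard chi-square tail bound yields

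$$\mathbb P\Big(|\chi^2(x)-1|>\frac1{10\sqrt k}\ \Big|\ k(x)=k\Big)\le2e^{-m/800}.$$

The expected number of levels with $k(x)\ge1$ is at most $N_1(1+2n\,\mathbb EX^*)\le Cn^2$. So $|\chi^2(x)-1|\le k(x)^{-1/2}/10$ at all these levels, except on an event of probability at most $Cn^2e^{-m/800}\le C/n$. Together with (15), this proves (b) when $c_0$ is small. ∎
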